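# Accurate Inference from Coarsely Timestamped Adaptive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptively collected data can be debiased without knowing the collection policy, but the known methods read the observations in time order. We determine how much of that order is needed. An unknown policy collects $n$ observations from a $p$-dimensional linear model, gathering information in every direction at a rate between $1$ and $\kappa$. The analyst learns only in which of $B$ equal periods each observation fell. The minimax squared error for a linear contrast has a sharp transition at
$$B_*=\frac{\log p}{2\log\frac{\kappa+1}{\kappa-1}}.$$
Below the transition it is $p^{1-B/B_*+o(1)}/n$. Above it, it is $(1+o(1))/\{n(1-B_*/B)\}$, so the last $B_*$ periods are in effect lost. A period-wise form of $W$-decorrelation attains these rates, including the constant. In particular, every estimator that ignores the order loses a factor $p^{1-o(1)}$ in sample size, while knowledge of either the order or the policy removes the loss.

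## 1 Introduction

Suppose that $n$ pairs $(y_i,x_i)$ follow the linear model
$$y_i=\langle x_i,\beta\rangle+\varepsilon_i,\tag{1}$$
and that each $x_i\in\mathbb R^p$ is chosen after the earlier pairs have been seen. Least squares is then generally biased. Deshpande, Mackey, Syrgkanis and Taddy [1] showed that the bias can be traded for variance with almost no knowledge of the policy. Their method, $W$-decorrelation, does rely on something that least squares ignores: the order of the observations. That order is often lost.

1. Online platforms update their policies continuously, but may retain only hourly or daily logs.
2. Clinical trials coarsen or delete dates before releasing patient records.
3. Data archives merge and shuffle rows, and seldom preserve the algorithm that produced them.

The likelihood for $\beta$ does not depend on the order, so one might hope that a better method could dispense with it. We therefore ask:

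> If the policy is unknown, how much must be known about *when* each observation was made?

Our contributions are the following.

- **The value of timestamps.** We determine the minimax risk as a function of the number of periods, with the sharp constant above a threshold and the sharp exponent below it.
- **An optimal decorrelated estimator.** One backward gradient step per period, with explicit step sizes, attains this risk.
- **A limit on trading bias for variance.** We construct policies that hide a bias in the *parity* of the number of periods in which an arm is heavily sampled. They give lower bounds for all estimators and all confidence intervals.
- **Bandits.** For $p$-armed policies of $\epsilon$-greedy type, the number of periods needed is $p$, up to logarithmic factors.

Section 2 states the results, Section 3 discusses earlier work, and Section 4 treats two examples. Proofs are in Appendix A.

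## 2 Main results: decorrelation with a coarse clock

In (1), $\varepsilon_i$ is standard Gaussian and independent of $x_i$ and the past. A *policy* is any randomized rule for choosing $x_i$ from the past. We write $c,C$ for positive absolute constants that may change from line to line.

**Definition 1 (Excitation).** Fix $\kappa\ge2$ and cut time into consecutive *windows* of $\ell$ rounds. The class $\Pi$ consists of the policies for which, almost surely, every window satisfies
$$\ell I\preceq\sum_{i\in\text{window}}x_ix_i^{\mathsf T}\preceq\kappa\ell I .$$

This is the persistent excitation condition of system identification. It leaves the Gram matrix free to remain random, so it does not imply the stability condition of Lai and Wei [2].

**Definition 2 (Log).** Let $n=Bw$, where $w$ is a multiple of $\ell$, and cut time into $B$ consecutive *periods* of $w$ rounds. The *log* lists, for each period, the unordered multiset of its pairs $(y_i,x_i)$.

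Estimators are possibly randomized functions of the log. For a unit vector $v$, let
$$R_B=\inf_T\ \sup_{\beta\in\mathbb R^p,\ \pi\in\Pi}\mathbb E\,(T-\langle v,\beta\rangle)^2 .$$
Since $\Pi$ is rotation invariant, $R_B$ does not depend on $v$. A fixed design with Gram matrix $nI$ shows that $R_B\ge1/n$. The standard argument of [2] gives a baseline in the other direction.

**Lemma 1.** For every policy in $\Pi$, $\ \mathbb E\|\hat\beta_{\rm OLS}-\beta\|^2\le 2p\log(1+\kappa)/n$.

To locate $R_B$ between these extremes, put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \Lambda=2B\log(1/\rho).$$
For $q>0$, let $\varphi(q)$ be the unique positive solution of
$$q\varphi=e^{\Lambda(1-\varphi)}.\tag{2}$$
When $q\ge1$ it lies in $[1/q,1]$. The lower bounds use a number $L$ satisfying
$$L\ge C_0+\log(p\kappa B),\qquad \ell\ge2\kappa pL,\tag{3}$$
where $C_0$ is a large absolute constant. For comparison, $\Pi$ is empty unless $\ell\ge p$.

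**Theorem 2 (Minimax risk).** Under (3),
$$\frac{1-C/L}{\varphi(pL^{-10})}\ \le\ nR_B\ \le\ \frac{1+C/L}{\varphi(pL^{10})}.$$

Thus the usable fraction of the sample is $\varphi(p)$, up to logarithmic factors in its argument.

**Corollary 3 (Sharp transition).** Let $p\to\infty$, with (3) holding for some $L=p^{o(1)}$. Put $B_*=\log p/(2\log(1/\rho))$ and suppose $B/B_*\to\theta\in[0,\infty]$.

1. If $\theta\le1$, then $nR_B\to\infty$ and $nR_B=p^{1-\theta+o(1)}$.
2. If $\theta>1$, then $nR_B\to(1-1/\theta)^{-1}$.

The parameter $\kappa$ may grow with $p$. The two ends of the scale show that the policy and the clock are substitutes.

**Corollary 4 (Policy or clock).** Let $p\to\infty$ and $n/(\ell\kappa\log p)\to\infty$. Suppose (3) holds with $B=n/\ell$ and $L=p^{o(1)}$. The best worst-case risk over $\Pi$ is then as follows.

| | Order known | Order unknown |
|---|---|---|
| Policy known | $(1+o(1))/n$ | $(1+o(1))/n$ |
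| Policy unknown | $(1+o(1))/n$ | $p^{1+o(1)}/n$ |

The lower bound in the last cell applies to least squares, ridge regression and Bayes estimators based on a prior for $\beta$. It also applies to their jackknife and bootstrap corrections, and to cross-fitting with random folds.

### 2.1 Removing adaptivity one period at a time

It was observed in [1] that $W$-decorrelation is implicit stochastic gradient descent run from the last observation to the first. We retain the reversal and take one explicit step per period.

> **Algorithm 1.** Input: the log, $\kappa$, and a number $q>0$.
>
> 1. Put $\tau_*=(\kappa-1)^2/(4\kappa)$, $\ \tau_B=B/q$ and $\hat\beta_B=\hat\beta_{\rm OLS}$.
> 2. For $b=B,\dots,1$, put
> $$h_b=\min\Big\{\frac1{\tau_b+1},\frac2{\tau_b+\kappa+1}\Big\},\qquad \tau_{b-1}=\tau_b+\frac{\tau_b}{\tau_b+\tau_*},$$
> $$\hat\beta_{b-1}=\hat\beta_b+\frac{h_b}{w}\sum_{i\in\text{period }b}x_i\big(y_i-\langle x_i,\hat\beta_b\rangle\big).$$
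> 3. Output $\hat\beta^d=\hat\beta_0$.

Let $H_b=w^{-1}\sum_{i\in\text{period }b}x_ix_i^{\mathsf T}$, $\ M_0=I$ and $M_b=M_{b-1}(I-h_bH_b)$. Unrolling the recursion gives $\hat\beta^d-\beta=\mathsf b+\mathsf v$, where
$$\mathsf b=M_B(\hat\beta_{\rm OLS}-\beta),\qquad \mathsf v=\sum_b\frac{h_b}{w}M_{b-1}\sum_{i\in\text{period }b}x_i\varepsilon_i .$$
The matrix $M_{b-1}$ is determined before period $b$ begins. Hence $\mathsf v$ is a martingale sum whatever the order within each period. Its predictable variation,
$$\Sigma=\frac1w\sum_bh_b^2M_{b-1}H_bM_{b-1}^{\mathsf T},$$
can be computed from the log.

### 2.2 Bias and variance

**Theorem 5 (Achievable trade-off).** Let $\delta=2p\log(1+\kappa)/q$. For every $\beta$ and every policy in $\Pi$,
$$\mathbb E\,\mathsf v=0,\qquad \Sigma\preceq\frac{I}{n\varphi(q)}\ \text{ a.s.},\qquad \mathbb E\|\mathsf b\|^2\le\frac{\delta}{n\varphi(q)} .$$

This theorem does not require (3). Its proof uses only that the noise has conditional mean zero and conditional variance at most one.

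For an estimator $T$ of $\langle v,\beta\rangle$, let $\operatorname{bias}(T)$ and $\operatorname{rmse}(T)$ be $\sqrt n$ times its worst-case absolute bias and worst-case root mean squared error.

**Theorem 6 (Unavoidable trade-off).** Assume (3) and $\kappa\le2B$. Let $k\in\{1,\dots,B\}$ satisfy $\rho^k\ge e^{-L}$. Every estimator with $r=\operatorname{rmse}(T)<\infty$ satisfies
$$\operatorname{bias}(T)\ \ge\ \frac{c\sqrt p\,\rho^k}{L^4}\Big[1-r\Big((1+1/L)\sqrt{1-k/B}+e^{-L}\Big)\Big].$$

So an estimator that is appreciably more accurate than the first $B-k$ periods allow has a normalized bias of order $\sqrt p\,\rho^k$, up to logarithms.

Here is the idea, for a single arm and $k=B$. Let its count $N_b$ in period $b$ be $\kappa m$ with probability $1/(\kappa+1)$, and $m$ otherwise. Put $s_b=-1$ in the first case and $s_b=1$ in the second. Then
$$\mathbb E\,s_bN_b=0,\qquad \mathbb E\,s_b=\rho .$$
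Let $\chi=\prod_bs_b$, and let $S$ be the total noise. Tilting the law by $1+t\chi S$ biases the sample mean by $t\rho^B$ and leaves the law of the counts and residuals unchanged.

No policy produces this tilt, because $S$ contains noise that arrives after the counts are decided. However, the identity $\mathbb E\,s_bN_b=0$ permits a causal tilt that uses only the early noise of each period. After shuffling within periods, the two tilts coincide. Over $p$ arms the biases add up, while the fluctuations average out.

### 2.3 Confidence intervals

Given the log, draw $\zeta\sim\mathsf N\big(0,\,I/(n\varphi(q))-\Sigma\big)$.

**Proposition 7.**

(a) For every $\beta$ and every policy in $\Pi$, the interval
$$\langle v,\hat\beta^d+\zeta\rangle\pm\Phi^{-1}(1-\alpha/2)\big/\sqrt{n\varphi(q)}$$
has coverage within $2\delta^{1/3}$ of $1-\alpha$.

(b) Assume (3), $\kappa\le2B$ and $\sqrt p\,\rho^B\ge L^5$. Consider any interval computed from the log that has coverage at least $1-\alpha$ for all $\beta$ and all policies in $\Pi$. For some $\beta$ and some *non-adaptive* randomized policy in $\Pi$, its length is at least $cL^{-4}\rho^B\sqrt{p/n}$ with probability at least $1-2\alpha-C/L^2$.

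Below the transition, then, a valid interval must be wide even on some data that were not collected adaptively.

### 2.4 Other clocks

Unequal or interleaved periods do not lower the threshold when $\kappa=p^{o(1)}$.

**Proposition 8.** Assign one of $B$ labels to each round, in any manner fixed in advance, and reveal the multiset of observations with each label. If (3) holds and $\ell\ge2\kappa pLB$, the minimax risk is at least $c\,p\rho^{2B}/(\kappa L^8n)$.

For fixed $\kappa$, root-$n$ estimation therefore needs $\log_2\log p-O(1)$ bits of time information per observation. By Corollary 3, $\log_2\log p+O(1)$ bits suffice.

## 3 Related work

The closest work is [1], which supplies the decomposition $\mathsf b+\mathsf v$ and the backward recursion. Its extensions include high-dimensional online debiasing [3], near-optimal weights [4] and adaptive estimating equations [5]. These methods use the order of the observations, or batch boundaries at which the policy is updated. Batched least squares [6] also assumes that the policy is frozen within a batch. Here the policy adapts continually and only the record is coarse. Propensity weighting [7] requires logged propensities. Under stability conditions, estimators that ignore the order are valid [2, 8].

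Lower bounds that grow with the dimension are known for unrestricted adaptive designs [4, 9, 10]. The bound in [4] holds even for an analyst who knows both the order and the policy. Corollary 4 shows that this obstruction is absent from our class. The loss studied here comes entirely from missing information about the collection process.

The bias of bandit sample means is analyzed in [11], and its removal by conditioning under a known sampling rule goes back to Blackwell [12]. The preprint [13] also compares pooled and full adaptive logs, for estimating a distribution over letters in the supremum norm. Two histograms can suffice there, whereas the number of periods needed here is unbounded. Robins and Ritov [14] showed that procedures based only on the likelihood can fail in large semiparametric models. Corollary 4 exhibits such a failure in a well-conditioned Gaussian linear model.

Several tools are borrowed. The step size $2/(\kappa+1)$ and rate $\rho$ are those of classical gradient descent. Padding a martingale to a deterministic variance is standard in martingale limit theory. We integrate a differential inequality for the bias in the manner of Hodges and Lehmann [15], and the parity weight is a signed martingale measure of the kind used in hedging [16].

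## 4 Examples

### 4.1 Multi-armed bandits

Consider $p$ arms with means $\mu_a\in[-1,1]$ and standard Gaussian noise, together with a control action of mean zero. In each round, independently with probability $1/3$, a uniformly random arm is played. In the other rounds the policy is unrestricted. Such policies explore in every round, in the sense of [1]. Let $R'_B$ be the minimax risk for the average reward $\bar\mu=p^{-1}\sum_a\mu_a$, given the log.

**Proposition 9.** Let $p\to\infty$, with $w\ge p^2$ and $n=p^{O(1)}$.

1. If $B\le p/\log^3p$, then $nR'_B=\Omega(p/\log^8p)$.
2. If $B/(p\log p)\to\infty$, then $nR'_B\le3+o(1)$.

The value $3$ is what an analyst would obtain from the exploration rounds alone, had they been marked. The threshold is polynomial in $p$ because the policy can concentrate its free rounds on a few arms.

### 4.2 Fixed dimension

The same exponent governs the fixed-$p$ setting of [1].

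**Proposition 10.** Fix $p$ and $\kappa$. There are positive constants $c_1,C_1,C_2$, depending only on $p$ and $\kappa$, such that for $\ell\ge C_2B$,
$$c_1B^{-4}\rho^B\le\inf\{\operatorname{bias}(T):\operatorname{rmse}(T)\le C_1\sqrt B\}\le C_1\rho^B .$$

With a bounded number of periods, the bias thus remains of order $n^{-1/2}$ however large $n$ is.

All our lower bounds are worst-case statements. The hard policies compare each arm with a private baseline, and the hard parameters are those at which the arms tie with their baselines. A particular algorithm may be much more benign. We have not optimized the powers of $L$.

## A Proofs of main results

### A.1 Proofs of Lemma 1, Theorem 5 and Proposition 7(a)

**Proof of Lemma 1.** Put $A_i=nI+\sum_{j\le i}x_jx_j^{\mathsf T}$ and $Z_i=\sum_{j\le i}x_j\varepsilon_j$. Given $x_i$ and the past, the expected increment of $Z_i^{\mathsf T}A_i^{-1}Z_i$ is at most
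$$x_i^{\mathsf T}A_i^{-1}x_i=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}} .$$
Hence $\mathbb E\,Z_n^{\mathsf T}A_n^{-1}Z_n\le p\log(1+\kappa)$. The Gram matrix $V=A_n-nI$ satisfies $V\succeq nI$, so $V^{-2}\preceq(2/n)A_n^{-1}$. Finally, $\hat\beta_{\rm OLS}-\beta=V^{-1}Z_n$. ∎

**Proof of Theorem 5.** Write $\tau=\tau_b$ and $h=h_b$. We claim that
$$f(z):=h^2z+\frac{(1-hz)^2}{\tau}\le\frac1{\tau_{b-1}}\qquad(1\le z\le\kappa).\tag{4}$$
The function $f$ is convex, and
$$f(\kappa)-f(1)=(\kappa-1)h\{h(\tau+\kappa+1)-2\}/\tau\le0 .$$
It therefore suffices to check $z=1$. If $h=1/(\tau+1)$, then $1/f(1)=\tau+1\ge\tau_{b-1}$. Otherwise $\tau\le\kappa-1$ and $h=2/(\tau+\kappa+1)$, and
$$\frac1{f(1)}=\tau+\frac{4\kappa\tau}{(\tau+\kappa-1)^2+4\tau}\ge\tau+\frac{4\kappa\tau}{(\kappa-1)^2+4\kappa\tau}=\tau_{b-1}.$$

Since $I\preceq H_b\preceq\kappa I$, inequality (4) gives
$$h_b^2M_{b-1}H_bM_{b-1}^{\mathsf T}+\frac{M_bM_b^{\mathsf T}}{\tau_b}\preceq\frac{M_{b-1}M_{b-1}^{\mathsf T}}{\tau_{b-1}} .$$
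Summing over $b$ yields
$$w\Sigma+M_BM_B^{\mathsf T}/\tau_B\preceq I/\tau_0.\tag{5}$$

Next, $1+1/\tau_*=\rho^{-2}$. By concavity of the logarithm,
$$\log\frac{\tau_{b-1}}{\tau_b}\ge\frac{\tau_*}{\tau_b+\tau_*}\log\rho^{-2}.$$
Thus $\tau+(\log\tau)/\log\rho^{-2}$ increases by at least one at each step of the algorithm. With $z=\tau_0/B$, this implies $\log(qz)\ge\Lambda(1-z)$, and so $z\ge\varphi(q)$.

Now (5) gives $\Sigma\preceq I/(n\varphi(q))$ and $\|M_B\|_{\rm op}^2\le1/(q\varphi(q))$. Lemma 1 then bounds $\mathbb E\|\mathsf b\|^2$. The weights in $\mathsf v$ are bounded and predictable, so $\mathbb E\,\mathsf v=0$ and $\operatorname{Var}(\mathsf v)=\mathbb E\,\Sigma$. ∎

**Proof of Proposition 7(a).** For $u\in\mathbb R^p$, the variable $\exp(\mathrm i\langle u,\mathsf v\rangle+u^{\mathsf T}\Sigma u/2)$ is the final value of a bounded martingale of mean one. It follows that $\mathsf v+\zeta$ has law exactly $\mathsf N(0,I/(n\varphi(q)))$. By Theorem 5, $\sqrt{n\varphi(q)}\,\|\mathsf b\|$ exceeds $\delta^{1/3}$ with probability at most $\delta^{1/3}$. The claim follows because the standard Gaussian density is below $1/2$. ∎

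### A.2 The construction for one arm

Assume $L\ge C_0+\log(\kappa B)$, $\ \kappa\le2B$ and $\rho^k\ge e^{-L}$. Fix a number $m\ge L$ and an integer $U$ with
$$(\kappa-1-1/L)m\le U\le(\kappa-1)m .$$
In period $b$ the arm receives a fixed number $m_b\in[m/2,2m]$ of *forced* pulls. Except in the proof of Proposition 9, we take $m_b=m$. In each of the last $k$ periods, called *active*, a rule may add up to $U$ *extra* pulls.

Let $N_b$ and $S_b$ be the number of pulls and the sum of their noise terms in period $b$. Let $N=\sum_bN_b$ and $S=\sum_bS_b$, and let $S^\circ$ be the noise sum over the inactive periods. Let $\mathcal H$ be generated by the multisets of noise terms in the $B$ periods.

**Lemma 11.** There are a non-adaptive randomized rule with law $P_0$, a sign $\chi$ determined by the counts, and a random variable $\Delta$ with the following properties.

(a) $\bar\chi:=\mathbb E_0\chi\ge e^{-5}\rho^k$.

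(b) $\mathbb E_0\Delta=0$ and $|\Delta|\le A:=CL^3\sqrt{mB}$. For $|t|<1/A$, the measure $(1+t\Delta)P_0$ is the law generated by a rule that looks only at past noise terms and past decisions.

(c) We have
$$\big\|\mathbb E_0[\Delta\mid\mathcal H]-\chi S+\bar\chi S^\circ\big\|_{L^2(P_0)}\le\eta:=e^{-3L}\sqrt{mB}+\Big(\sum_b\frac{(m_b-m)^2}{m_b}\Big)^{1/2}.$$

**Proof.** *Step 1: the base rule.* Put $u_0=\lfloor m/L\rfloor$, and let $J$ be the least integer with $2^Ju_0\ge U$. Set $u_j=2^ju_0$ for $j<J$, and $u_J=U$. Then $2\le J\le3L$, and $2^jm\le2Lu_j$ for $j<J$.

Each active period independently draws a *level* $j\in\{0,\dots,J\}$ and takes $u_j$ extra pulls. Its nominal count is $\nu_b=m+u_j$. Conditionally on being below $J$, the level equals $j$ with probability $2^{-j}/J$ for $1\le j<J$, and equals $0$ otherwise. The corresponding conditional mean $\bar\nu$ of $\nu_b$ satisfies
$$m\le\bar\nu\le m+2u_0\le(1+2/L)m .$$
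Level $J$ is given probability $\bar\nu/(\bar\nu+m+U)\le1/2$.

Put $s_b=-1$ at level $J$ and $s_b=1$ otherwise, and let $\chi$ be the product of the $s_b$ over the active periods. By construction,
$$\mathbb E_0s_b\nu_b=0,\qquad \mathbb E_0\nu_b\le2\bar\nu\le3m,\qquad \mathbb E_0s_b=\frac{1-z}{1+z},\tag{6}$$
where $z=\bar\nu/(m+U)\le(1+3/L)/\kappa$. The mean value theorem and $\log(1/\rho)\ge2/\kappa$ give
$$\log(1/\mathbb E_0s_b)\le\log(1/\rho)+\frac{10}{\kappa L}\le(1+5/L)\log(1/\rho).$$
Since $k\log(1/\rho)\le L$, this proves (a).

*Step 2: a causal perturbation.* Reveal the levels sequentially. After extra pull number $u_j$ of period $b$, where $j<J$, *decision* $(b,j)$ says whether to stop or to continue to $u_{j+1}$. With $\mathcal D$ denoting the decisions taken so far, consider the martingales
$$Q^\circ=\mathbb E_0[\chi\mid\mathcal D],\qquad Q^b=\mathbb E_0[\chi\nu_b\mid\mathcal D]=\mathbb E_0[s_b\nu_b\mid\mathcal D]\prod_{b'\ne b}\mathbb E_0[s_{b'}\mid\mathcal D].$$
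By (6), $Q^b$ is zero until decision $(b,0)$.

Let $\bar\varepsilon_{b,j}$ be the average noise of the first $u_j$ extra pulls of period $b$. Start a running sum at zero, and at each decision add
$$(\text{increment of }Q^\circ)\,S^\circ+\sum_b(\text{increment of }Q^b)\,\bar\varepsilon_{b,j(b)}.\tag{7}$$
Here $(b,j(b))$ is the latest decision of period $b$, including the one being taken. Periods with no decision yet contribute zero. All the noise in (7) has been seen before the decision is drawn. So, given the past, (7) has mean zero over the two outcomes of the decision.

At any time the running sum has the form
$$(Q^\circ-\bar\chi)S^\circ+\sum_{b,j}D_{b,j}\,\bar\varepsilon_{b,j},\tag{8}$$
where $D_{b,j}$ is the total change of $Q^b$ while $j(b)=j$. Call its final value $\Delta'$. At the end, $\sum_jD_{b,j}=\chi\nu_b$.

Under $P_0$, given the levels, the noise terms of a period are exchangeable. Hence $\mathbb E_0[\bar\varepsilon_{b,j}\mid\mathcal H]=S_b/N_b$ whenever decision $(b,j)$ is reached. Therefore
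$$\mathbb E_0[\Delta'\mid\mathcal H]=\chi S-\bar\chi S^\circ+\chi\sum_{b\text{ active}}(m-m_b)\frac{S_b}{N_b}.\tag{9}$$
The last term has squared $L^2$ norm at most $\sum_b(m-m_b)^2/m_b$.

*Step 3: truncation.* Each level $j<J$ has probability at least $2^{-j}/(2J)$. So (6) gives
$$\big|\mathbb E_0[s_b\nu_b\mid\text{level}\ge j]\big|\le6J2^jm\le36L^2u_j .$$
Also $m+u_j\le3Lu_j$ and $u_{j+1}\le2u_j$. Consequently $|D_{b,j}|\le CL^2u_j$, whichever way the decisions go.

Condition on all the levels. At each decision, and for either outcome, the value that (8) would take is a centered Gaussian. Its part from period $b$ has standard deviation at most $CL^2\sum_j\sqrt{u_j}\le CL^2\sqrt{N_b}$, the sum being over the decisions reached. Different periods have independent noise, so its variance is at most $CL^4N$.

The numbers of extra pulls are independent, lie in $[0,\kappa m]$ and have means at most $3m$. Chernoff's inequality and $\kappa\le2B$ give $N\le CLmB$ with probability at least $1-e^{-100L}$. There are at most $BJ$ decisions. If the constant in $A$ is large enough, a Gaussian union bound shows that, with probability at least $1-e^{-50L}$, neither outcome of any decision would take (8) outside $[-A,A]$.

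Define $\Delta$ by freezing the running sum just before the first decision at which some outcome would leave $[-A,A]$. Then $|\Delta|\le A$ and $\mathbb E_0\Delta=0$. Since $N\le2\kappa mB$ always, $\|\Delta-\Delta'\|_4\le e^{2L}\sqrt{mB}$. By Hölder's inequality, $\|\Delta-\Delta'\|_2\le e^{-3L}\sqrt{mB}$. Together with (9), this proves (c).

*Step 4: the adaptive rule.* At each decision, multiply the base probability of each outcome by
$$\frac{1+t\Delta_{\rm after}}{1+t\Delta_{\rm before}},$$
using the values of the frozen running sum before and after that outcome. The new probabilities are positive, and they sum to one because the increment has mean zero. Every pull still receives fresh Gaussian noise. The likelihood ratio with respect to $P_0$ telescopes to $1+t\Delta$, which proves (b). ∎

### A.3 Many arms: proof of Theorem 6

Draw $p$ arm means $\mu_a$ independently from a prior with score $\psi$ and Fisher information $\mathcal I$. The prior will be either Gaussian or the density $\cos^2(\pi\mu/2)$ on $[-1,1]$. Run the rule of Lemma 11 independently on each arm, computing its noise terms as $y-\mu_a$, with a common parameter
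$$|t|\le t_0:=1/(LA).$$
For each fixed vector of baselines $(\mu_a)$ this is a legitimate policy. The joint law $\mathbb P_t$ is thus a mixture over pairs of a parameter and a policy.

Let $N^\circ$ be the number of pulls per arm in the inactive periods, and put
$$K=\sqrt{\frac p{1-1/L}}\,\Big(\bar\chi\sqrt{N^\circ}+\eta+\sqrt{\mathcal I}\Big).$$
If the forced counts differ between arms, take the largest $N^\circ$ and $\eta$.

**Lemma 12.** For every estimator $T$ of $\bar\mu$ with finite risk, and every event $F$ determined by the log,
$$\frac{d}{dt}\mathbb E_t(T-\bar\mu)\ge\bar\chi-K\big\{\mathbb E_t(T-\bar\mu)^2\big\}^{1/2},\qquad\Big|\frac d{dt}\mathbb P_t(F)\Big|\le K .$$

**Proof.** Let $G$ be $T-\bar\mu$ or $1_F$. Let $\mathbb E^{(a)}$ denote expectation when arm $a$ follows the base rule and the other arms follow rule $t$. Differentiating the density $\prod_a(1+t\Delta_a)$ gives
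$$\frac d{dt}\mathbb E_tG=\sum_a\mathbb E^{(a)}[G\Delta_a].$$
The variable $G$ depends on arm $a$ only through $\mu_a$ and $\mathcal H_a$, and $\mu_a$ is independent of that arm's noise and levels. So $\Delta_a$ may be replaced by its conditional expectation given $\mathcal H_a$. Write
$$\mathbb E_0[\Delta_a\mid\mathcal H_a]=\chi_a\big(S^{(a)}+\psi(\mu_a)\big)-Y_a ,$$
where $S^{(a)}$ is the total noise of arm $a$. By Lemma 11, $\mathbb E_0Y_a=0$ and $\|Y_a\|_2\le\bar\chi\sqrt{N^\circ}+\eta+\sqrt{\mathcal I}$.

Under the base rule, $S^{(a)}+\psi(\mu_a)$ is the derivative in $\mu_a$ of the log joint density, with the levels and outcomes held fixed. Integration by parts gives
$$\mathbb E^{(a)}\big[G\chi_a(S^{(a)}+\psi(\mu_a))\big]=-\mathbb E^{(a)}[\chi_a\,\partial_{\mu_a}G].$$
The right side is $\bar\chi/p$ for $G=T-\bar\mu$, and zero for $G=1_F$.

It remains to bound
$$\sum_a\mathbb E^{(a)}[GY_a]=\mathbb E_t\Big[G\sum_a\frac{Y_a}{1+t\Delta_a}\Big].$$
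Under $\mathbb P_t$ the summands are independent and centered, with second moments at most $\|Y_a\|_2^2/(1-1/L)$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 6.** Take $v=p^{-1/2}(1,\dots,1)$ and $m_0=\lfloor\ell/(\kappa p)\rfloor\ge L$. In each window, reserve for each arm $m_0$ forced slots and $\lfloor(\kappa-1)m_0\rfloor$ optional slots. Pulling arm $a$ means playing $x=\sqrt{\ell/m_0}\,e_a$, and all unused rounds have $x=0$. Any way of using the optional slots gives a policy in $\Pi$.

Put $m=m_0w/\ell$ and $U=\lfloor(\kappa-1)m_0\rfloor w/\ell$, and take the extra pulls of a period in its earliest optional slots. This is the setting of Lemma 11 with $m_b=m$ and $N^\circ=(B-k)m$. Here $\mu_a=\sqrt{w/m}\,\beta_a$, so
$$\sqrt n\,\langle v,\beta\rangle=\sqrt{pmB}\;\bar\mu .\tag{10}$$
Integrate Lemma 12 over $[-t_0,t_0]$, and let the variance of the Gaussian prior tend to infinity. This gives
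$$\operatorname{bias}(T)\ge t_0\sqrt{pmB}\,\Big[\bar\chi-r(1+1/L)\big(\bar\chi\sqrt{1-k/B}+e^{-3L}\big)\Big].$$
To conclude, use $t_0\sqrt{mB}=c/L^4$, $\ \bar\chi\ge e^{-5}\rho^k$ and $(1+1/L)e^{-3L}\le\bar\chi e^{-L}$. ∎

### A.4 Proofs of Theorem 2 and its corollaries

**Proof of Theorem 2.** For the upper bound, take $q=pL^{10}$ in Theorem 5. Then $\delta\le L^{-8}$, and the risk is at most $(1+\sqrt\delta)^2/(n\varphi(q))$.

For the lower bound, put $q=pL^{-10}$ and $\varphi=\varphi(q)$. If $q\le1$, then $\varphi\ge1$ and $nR_B\ge1$ suffices. Suppose $q>1$. Since $\operatorname{bias}(T)\le r$ and $e^{-L}\le1/p$, Theorem 6 implies
$$\frac1r\le(1+1/L)\sqrt{1-k/B}+\frac{CL^4\rho^{-k}}{\sqrt p}.\tag{11}$$

If $\kappa\le2B$, choose $k=\lceil B(1-\varphi)\rceil$. Then $1-k/B\le\varphi$. By (2) and $\rho\ge1/3$,
$$\rho^{-2k}\le9q\varphi\le e^{2L}.$$
So $k$ is admissible, and (11) gives $1/r\le(1+C/L)\sqrt\varphi$.

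If $\kappa>2B$, pass to the smaller class with $\kappa$ replaced by $\max(2,B)$. For this class $\rho^B\ge1/9$. Taking $k=B$ in (11) gives $r^2\ge cp/L^8\ge q\ge1/\varphi$. ∎

**Proof of Corollary 3.** Let $q=pL^{\pm10}=p^{1+o(1)}$, and note that $\Lambda/\log p\to\theta$. By (2),
$$\varphi=1-\frac{\log q+\log\varphi}{\Lambda}.$$
If $\theta>1$, this shows first that $\varphi$ is bounded away from zero, and then that $\varphi\to1-1/\theta$. If $\theta\le1$, it rules out any positive limit point. Hence $\varphi\to0$ and $\log(1/\varphi)=(1-\theta+o(1))\log p$. Apply Theorem 2. ∎

**Proof of Corollary 4.** Every entry is at least $1/n$, by the fixed design. Corollary 3 with $B=1$ gives the entry in which nothing is known. If the order is known, use $B=n/\ell$, for which $\theta=\infty$. If the policy is known, the factorization theorem shows that $(\sum_ix_ix_i^{\mathsf T},\sum_ix_iy_i)$ is sufficient for $\beta$. The conditional expectation of $\hat\beta^d$ given this pair needs no order, and it has no larger risk. ∎

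### A.5 Proofs of Propositions 7(b), 8, 9 and 10

**Proof of Proposition 7(b).** Use the construction for Theorem 6 with $k=B$ and a sufficiently diffuse Gaussian prior. By Lemma 12, the laws of the log under $\mathbb P_{\pm t_0}$ are within $t_0K\le e^{-L}$ of its law under $\mathbb P_0$, in total variation.

Let $O$ be the average of the $p$ sample means. By Lemma 11(c),
$$\mathbb E_t(O-\bar\mu)=t\,\mathbb E_0[\Delta S/N]=t(\bar\chi+\xi),\qquad|\xi|\le e^{-3L}.$$
Also $\operatorname{Var}_t(O-\bar\mu)\le2/(pmB)$. Put $d=t_0\bar\chi/2$. By Chebyshev's inequality and $\sqrt p\,\rho^B\ge L^5$, we have $\bar\mu\le O-d$ under $\mathbb P_{t_0}$ with probability at least $1-C/L^2$. Likewise $\bar\mu\ge O+d$ under $\mathbb P_{-t_0}$.

A valid interval for $\bar\mu$ therefore reaches $(-\infty,O-d]$ under $\mathbb P_{t_0}$, and $[O+d,\infty)$ under $\mathbb P_{-t_0}$, each with probability at least $1-\alpha-C/L^2$. Both events are determined by the log. Under $\mathbb P_0$ they thus hold together with probability at least $1-2\alpha-C/L^2$.

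The policy under $\mathbb P_0$ is non-adaptive, and some $\beta$ attains at least the prior average of this probability. Rescaling by (10) gives the stated length. ∎

**Proof of Proposition 8.** We may assume $\rho^B\ge e^{-L}$, since otherwise the bound $1/n$ suffices. In each window, choose a label that occurs at least $\ell/B$ times. Place all the slots on rounds with that label, using $m_0=\lfloor\ell/(B\kappa p)\rfloor\ge L$. Ignore labels that are never chosen. Let $m^{(b)}$ be the number of forced pulls per arm with label $b$, and let $M=\sum_bm^{(b)}$.

Repeat Lemma 11 with all labels active, constructing the levels of label $b$ from $m^{(b)}$ and its number of optional slots. Steps 1, 2 and 4 allow the decisions of different labels to be interleaved in any fixed order. In Step 3, use the deterministic bound $N\le\kappa M$. This removes the need for $\kappa\le2B$, and gives $A=CL^3\sqrt{\kappa M}$ and $\eta\le e^{-3L}\sqrt M$.

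The proof of Theorem 6, with $M$ in place of $mB$, now yields
$$r\ge cL^{-4}\sqrt{p/\kappa}\;\rho^B(1-re^{-L}).$$
Either the last factor is at least $1/2$, or $r\ge e^L/2\ge p$. The claim follows in both cases. ∎

**Proof of Proposition 9.** Put $m=w/(3p)\ge p/3$ and $L=C_0+\log n$. Let $\mathcal E$ be the event that, in every period, every arm receives $m\pm C\sqrt{mL}$ exploration pulls. Then $\mathbb P(\mathcal E^c)\le n^{-3}$. On $\mathcal E$, each period has at least $w/2=1.5\,pm$ free rounds. We may assume that estimators take values in $[-1,1]$.

*Lower bound.* Condition on an exploration schedule in $\mathcal E$, and regard its pulls as forced. Use Lemma 11 with $\kappa=\max(2,B)$, $k=B$ and $U=\lfloor(\kappa-1)m\rfloor$, together with the cosine prior. The rule does not depend on future exploration counts. The free rounds of a period serve the arms' extra pulls in turn, and any remaining rounds go to the control action.

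The numbers of extra pulls requested in a period are independent across arms and lie in $[0,\kappa m]$. By (6) and $|t\Delta|\le1/L$, their means are at most $(1+C/L)m$. The free rounds therefore run out in some period with probability at most $Be^{-cp/\kappa}\le n^{-3}$. Until this happens, the actual experiment agrees with that of Lemma 12.

An estimator with worst-case risk $R$ thus gives an estimator for the latter experiment whose mean squared error, conditional on $\mathcal E$, is at most $\tilde R=2R+8n^{-3}$. Here $N^\circ=0$, $\ \bar\chi\ge c$, $\ \mathcal I=\pi^2$ and $\eta\le e^{-3L}\sqrt{mB}+C\sqrt{BL}$. Since $p\le3m$, we have $K\le C\sqrt{mBL}$.

Average Lemma 12 over the schedules, using Jensen's inequality, and integrate over $t$. This gives
$$\tilde R^{1/2}\ge t_0\big(c-C\sqrt{mBL}\,\tilde R^{1/2}\big).$$
Hence $\tilde R\ge c/(L^8mB)\ge cp/(L^8n)$, which proves part 1.

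*Upper bound.* Put $m'=\lfloor m-C\sqrt{mL}\rfloor=(1-o(1))m$. Modify the policy by overriding any choice that would make it impossible to give every arm $m'$ pulls in the current period. No override occurs on $\mathcal E$.

Encode arm $a$ as $\sqrt{w/m'}\,e_a$. The modified policy lies in $\Pi$ with $\ell=w$ and $\kappa=4p$, so $\Lambda\ge B/p$. Theorem 5 with $q=p\log^3p$ has $\delta\to0$ and $\varphi(q)\to1$. The resulting risk for $\bar\mu$ is at most
$$(1+o(1))\frac{w}{pm'n}+4n^{-3}=\frac{3+o(1)}n.\qquad∎$$

**Proof of Proposition 10.** For the upper bound, take $q=B\rho^{-2(B-1)}$, so that $\varphi(q)=1/B$. Theorem 5 gives normalized bias at most $\rho^{B-1}\sqrt{2p\log(1+\kappa)}$. The normalized root mean squared error is at most this quantity plus $\sqrt B$. These bounds determine $C_1$.

For the lower bound, apply Theorem 6 with $k=B$ and $L=C_3B$. Choose $C_3=C_3(p,\kappa)$ large enough that the first part of (3) holds, $\rho^B\ge e^{-L}$, and $C_1\sqrt B\,e^{-L}\le1/2$. Take $C_2=2\kappa pC_3$. For the finitely many $B<\kappa/2$, use the smaller class with $\kappa=2$ and decrease $c_1$. ∎
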